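# Proportional Reinsurance of a Heavy-Tailed Line in a Multi-Line Portfolio: When Are Constant Contracts Enough?

Claude

*Autonomous unpublished manuscript*

**Abstract.** An insurer buys a proportional or an excess-of-loss (XL) contract for each of several lines, and revises the contracts continuously to minimize the ruin probability $\psi(x)$. We ask what happens when a heavy-tailed line is given the proportional contract. If the other lines can pay for ceding it entirely, we find a necessary and sufficient condition for $\psi(x)\sim Ce^{-\gamma x}$, assuming only that the heavy tails have finite means. The same condition decides whether some constant vector of contracts is optimal up to a bounded factor. For regular tails it reads $\int^\infty (y^{-1}\log\bar F(y))^2dy<\infty$. When it fails we determine the leading correction, and for Weibull claims of shape $\tau\ge1/2$ we give exact asymptotics. If the other lines can only just pay and the tail is regularly varying, then $\psi(x)$ is asymptotic to an explicit multiple of $x^2\bar F(x^2)$. This is twice the decay exponent available to constant contracts.

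**Keywords:** Cramér–Lundberg process; Optimal reinsurance; Hamilton–Jacobi–Bellman equation; Heavy tails; Several lines of business.

## 1 Introduction

Reinsurance trades premium income for protection, and the best trade depends on the current surplus. Ruin-minimizing dynamic contracts were studied by Schmidli (2001) for proportional reinsurance and by Hipp and Vogt (2003) for XL reinsurance; see also Azcue and Muler (2014). For several risks, constant contracts maximizing the adjustment coefficient go back to Waters (1979) and Centeno and Simões (1991). Cramér–Lundberg approximations for one controlled line appear in Hipp and Schmidli (2004) and Schmidli (2004a; 2008, Chapter 4). Recently, Klinge and Schmeck (2026) proved convergence of the optimal control in a related model with light tails.

The closest earlier work is Schmidli (2004b). It treats one heavy-tailed line with proportional reinsurance, where investment in a stock makes full cession affordable. There $e^{\gamma x}\psi(x)$ is shown to have a finite limit. As we recall that paper, the limit is shown to be positive for tails heavier than $e^{-y^\tau}$ with some $\tau<1/2$. We therefore do not claim the sufficiency of $\tau<1/2$ as a new idea. We know of no earlier necessary condition, and of no description of $\psi$ when the limit vanishes.

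Masoumifard and Zokaei (2020) let each line of a portfolio have its own dynamic contract. They compare numerically the ways of assigning proportional and XL contracts to light- and heavy-tailed lines. They also point out that surplus-dependent contracts are hard to implement, and that their computed retentions flatten as the surplus grows.

In this paper we ask how much is lost by holding the contracts constant when a heavy-tailed line is reinsured proportionally. Without investment, a single such line can never be ceded entirely, but in a portfolio the other lines may pay for it. The insurer can then do slightly better than full cession by keeping a share that tends to zero with growing surplus. We determine exactly when these small gains add up to an unbounded factor, and find their size. We also solve the borderline case in which full cession uses up the whole expected profit. The same criterion settles the positivity of Schmidli's limit under the expected value principle.

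Section 2 gives the model, Section 3 the results and Section 4 examples. Section 5 is a short discussion. The lemmas are proved in the Appendix.

## 2 Model formulation

There are $n$ independent compound Poisson lines. Line $k$ has claim intensity $\beta_k>0$ and claim size $Y_k>0$, with tail $\bar F_k$ and mean $\mu_k<\infty$. Put $\beta=\sum\beta_k$. The gross premium rate is $p>\sum\beta_k\mu_k$. Each line is assigned one family $\mathcal R_k$ of retained loss functions:

1. proportional, $R_k(y)=b_ky$ with $b_k\in[0,1]$;
2. XL, $R_k(y)=y\wedge M_k$ with $M_k\in[0,\infty]$.

The vectors $R=(R_1,\dots,R_n)$ form a compact parameter set. Inside expectations and probabilities, $R_k$ means $R_k(Y_k)$. With reinsurance loadings $\theta_k>0$, the net premium rate is
$$p_R=\sum_k(1+\theta_k)\beta_kER_k-c\le p,\qquad c=\sum_k(1+\theta_k)\beta_k\mu_k-p .\tag{2.1}$$
We assume $c>0$, since otherwise full cession avoids ruin.

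A strategy is a predictable process of such vectors. The surplus $X_t$ starts at $x$, moves at rate $p_{R_t}$ and drops by the retained claims. Ruin occurs at $T=\inf\{t:X_t<0\}$. Let $\delta(x)$ be the supremum of $P(T=\infty)$ over strategies, and let $\psi=1-\delta$. The ruin probability of the constant strategy $R$ is denoted by $\psi_R$.

Let $\mathcal H$ be the set of *proportional* lines with $Ee^{sY_k}=\infty$ for all $s>0$. For the other proportional lines we assume that $\{s:Ee^{sY_k}<\infty\}$ is open. The XL lines may have any tails. Ceding the lines in $\mathcal H$ and keeping the rest gives the mean drift
$$d=p-\sum_k\beta_k\mu_k-\sum_{k\in\mathcal H}\theta_k\beta_k\mu_k=\sum_{k\notin\mathcal H}\theta_k\beta_k\mu_k-c .\tag{2.2}$$
We study $d\ge0$. When $\mathcal H\neq\emptyset$, this requires at least two lines.

Put $e_\lambda(z)=(e^{\lambda z}-1)/\lambda$ and
$$G_k(\lambda,t)=\sup_{R_k\in\mathcal R_k}E\big[(1+\theta_k)R_k-e_\lambda(R_k\wedge t)\big],\qquad G_k(\lambda)=G_k(\lambda,\infty).\tag{2.3}$$
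The following contracts attain $G_k(\lambda)$, and we call them the *standard maximizers*.

- For $k\in\mathcal H$, take $b_k=0$. Then $G_k(\lambda)=0$.
- For another proportional line, take $b_k=1\wedge(s_k/\lambda)$, where $E[Y_ke^{s_kY_k}]=(1+\theta_k)\mu_k$.
- For an XL line, take $M_k=\lambda^{-1}\log(1+\theta_k)$. Then $G_k(\lambda)=\int_0^\infty(1+\theta_k-e^{\lambda z})^+\bar F_k(z)\,dz$.

The maximizer is unique, except for an XL line with $\bar F_k(M_k)=0$.

Let $d>0$ and $G=\sum_{k\notin\mathcal H}\beta_kG_k$. By these formulas, $G'$ is negative and locally Lipschitz, $G(0+)=c+d$ and $G(\infty)=0$. Define $\gamma$, $\kappa$ and $D$ by
$$G(\gamma)=c,\qquad \kappa=-G'(\gamma),\qquad D(t)=\sum_{k\in\mathcal H}\beta_kG_k(\gamma,t).\tag{2.4}$$
For every $R$,
$$p_R\le\sum_k\beta_kEe_\gamma(R_k),\tag{2.5}$$
with equality exactly when each $R_k$ attains $G_k(\gamma)$. Thus $\gamma$ is the largest adjustment coefficient of a constant strategy. It is attained by the vector $R^*$ of standard maximizers at $\gamma$.

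The function $D$ is nonnegative, nonincreasing and locally Lipschitz. It tends to $0$, because the maxima of continuous functions decreasing pointwise on a compact set converge to the supremum of the limit.

## 3 Main results

Throughout, $K$ denotes a positive constant that may change from line to line.

### 3.1 The HJB equation and trial functions

Let $N_R(z)=\sum_k\beta_kP(R_k>z)$. There are $z_0,q>0$ such that
$$N_R(2z_0)\ge q\quad\text{whenever } p_R\ge-c/2.\tag{3.1}$$
This follows from (2.1) and the bound $ER_k\le2z_0+yP(R_k>2z_0)+E[Y_k;Y_k>y]$, with $y$ large and $z_0$ small.

For a number $u_0>0$ and a function $u\ge0$, put
$$A_R[u_0,u](x)=u_0N_R(x)+\int_0^xN_R(z)u(x-z)\,dz .$$
This equals $\sum_k\beta_kE[U(x)-U(x-R_k)]$, where $U(x)=u_0+\int_0^xu$ for $x\ge0$ and $U=0$ on $(-\infty,0)$. We need the following form of the known Hamilton–Jacobi–Bellman (HJB) equation.

**Lemma 3.1.** *We have $\delta(0)>0$ and $\psi(x)=\int_x^\infty g$, where $g$ is Borel, bounded away from $0$ and $\infty$ on compact sets, and*
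$$\max_R\{p_Rg(x)-A_R[\delta(0),g](x)\}=0\quad\text{for every }x\ge0.\tag{3.2}$$
*The premium rates of the maximizers are positive, and bounded away from zero for $x$ in compact sets.*

We call any maximizer *optimal at $x$*, and denote its parameters by $b_k(x)$ and $M_k(x)$. The maximization separates over the lines.

For the rest of this subsection let $d>0$. A *trial function* is $u=e^{-\varphi}$, where $\varphi(x)=\int_0^x\lambda$ and $\lambda$ is bounded and nonincreasing with limit $\gamma$. It satisfies $\int_x^\infty u\sim u(x)/\gamma$. Define
$$W_x(r)=\int_0^{r\wedge x}e^{\varphi(x)-\varphi(x-z)}dz+e^{\varphi(x)}1_{\{r>x\}},\qquad J_k(x)=\sup_{R_k}E[(1+\theta_k)R_k-W_x(R_k)],$$
$$J(x)=\sum_k\beta_kJ_k(x)-c=\max_R\Big\{p_R-\frac{A_R[1,u](x)}{u(x)}\Big\}.$$
By concavity, $z\lambda(x)\le\varphi(x)-\varphi(x-z)\le z\varphi(x)/x$ for $0\le z\le x$. Since $\varphi(x)/x\to\gamma$, for each $a>1$ and all large $x$,
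$$e_{\lambda(x)}(r\wedge x)\le W_x(r)\le e_{a\gamma}(r\wedge x),\qquad r\ge0.\tag{3.3}$$
Proportional contracts can be rescaled: $e_{a\gamma}((b/a)Y\wedge x)=a^{-1}e_\gamma(bY\wedge ax)$. Hence, for large $x$,
$$a^{-1}D(ax)\le\sum_{k\in\mathcal H}\beta_kJ_k(x)\le D(x).\tag{3.4}$$
This estimate needs no regularity of the heavy tails. The following three lemmas complete the preparation. Write $\ell=\log^2x$.

**Lemma 3.2.** *Let $k\notin\mathcal H$.*

*(i) For large $t$ and all $\lambda\in[\gamma,\gamma+1]$, we have $G_k(\lambda,t)\le G_k(\lambda)+t^{-2}$. Hence $J_k(x)\le G_k(\lambda(x))+x^{-2}$ for large $x$.*

*(ii) Let $R_k^x$ be the standard maximizer at $\lambda(x-\ell)$. There is $\epsilon>0$ such that, for large $x$ and all $z\geq 0$,*
$$E[W_x(R^x_k);R_k^x>z]\le Ke^{-\epsilon z},\qquad E[(1+\theta_k)R_k^x-W_x(R_k^x)]\ge G_k(\lambda(x-\ell))-x^{-2}.$$

In the next two lemmas, $\chi$ is positive, nonincreasing and integrable at infinity.

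**Lemma 3.3.** *If $J\ge-\chi$ for large $x$, then $g\le Ku$. If $J\le\chi$ for large $x$, then $g\ge u/K$.*

**Lemma 3.4.** *Suppose that $J\le\chi$ for large $x$. Suppose also that there are vectors $R^x\to R^*$ such that, for large $x$ and $1\le z\le x$,*
$$\sum_k\beta_kEW_x(R^x_k)\le p_{R^x}+\chi(x),\qquad \sum_k\beta_kE[W_x(R_k^x);R_k^x>z]\le Kz^{-2}.\tag{3.5}$$
*Then $g/u$ has a limit in $(0,\infty)$. Every limit point of the optimal vectors as $x\to\infty$ gives equality in (2.5).*

### 3.2 The Cramér–Lundberg criterion

**Theorem 3.1.** *Let $d>0$.*

*(i) If $\int_0^\infty D<\infty$, then $\psi(x)\sim Ce^{-\gamma x}$ with $C>0$. In each line with a unique maximizer, the optimal contract converges to $R_k^*$.*

*(ii) If $\int_0^\infty D=\infty$, then*
$$\log\psi(x)=-\gamma x-\frac{1+o(1)}{\kappa}\int_0^xD(t)\,dt .$$

*(iii) There is a constant strategy with $\sup_x\psi_R(x)/\psi(x)<\infty$ if and only if $\int_0^\infty D<\infty$.*

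**Proof.** (i) Take $\lambda\equiv\gamma$. By (3.4) and Lemma 3.2, the hypotheses of Lemma 3.4 hold with $R^x=R^*$ and $\chi(x)=D(x)+\beta x^{-2}$.

(ii) Fix $a>1$ and consider the two rates
$$\lambda_1(x)=\gamma+\frac{aD(x)}\kappa,\qquad\lambda_2(x)=\gamma+\frac{D(a^2x)}{a^2\kappa}.$$
For large $x$ we have $G(\lambda_1(x))\le c-D(x)$. So the first rate gives $J\le\beta x^{-2}$, by (3.4) and Lemma 3.2(i).

For large $x$ we also have $a^2(x-\ell)\ge ax$, and hence $G(\lambda_2(x-\ell))\ge c-D(ax)/a$. So the second rate gives $J\ge-\beta x^{-2}$, by (3.4) and Lemma 3.2(ii). Lemma 3.3 and integration yield
$$K^{-1}\exp\Big(-\frac a\kappa\int_0^xD\Big)\le e^{\gamma x}\psi(x)\le K\exp\Big(-\frac1{a^4\kappa}\int_0^xD\Big).\tag{3.6}$$
Since $a>1$ is arbitrary, (ii) follows.

(iii) In case (i), use Lundberg's inequality $\psi_{R^*}(x)\le e^{-\gamma x}$. In case (ii) we have $e^{\gamma x}\psi(x)\to0$, so it suffices to show that $\limsup e^{\gamma x}\psi_R(x)>0$ for every $R$.

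If $b_k>0$ for some $k\in\mathcal H$, a claim in the first unit of time gives
$$\psi_R(x)\ge(1-e^{-\beta_k})\bar F_k((x+p)/b_k),\tag{3.7}$$
and the limsup is infinite. Otherwise $R$ cedes all lines in $\mathcal H$. We then apply (i) to the remaining portfolio, which has the same $c$ and $\gamma$. $\square$

We now evaluate $D$. For $k\in\mathcal H$ let
$$H_k=-\log\bar F_k,\qquad Q_k(s)=\inf\{y:H_k(y)\ge s\},\qquad h_k(t)=\inf_{1\le s\le t}\frac s{Q_k(s)} .$$

**Proposition 3.1.** *Let $k\in\mathcal H$ and $\epsilon\in(0,1)$, and drop the index $k$ on the right-hand sides. For large $x$,*
$$\gamma G_k(\gamma,x)\le(1+\epsilon)\theta\mu\,h((1-\epsilon)\gamma x).$$
*If $EY_k^m<\infty$ for some $m>1$, then for large $x$ also*
$$\gamma G_k(\gamma,x)\ge(1-1/m-\epsilon)\theta\mu\,h((1+\epsilon)\gamma x)-e^{-\epsilon\gamma x}.$$

**Proof.** Write $Y=Q(S)$ with $S$ standard exponential. We have $h(t)\to0$, since otherwise $Y\le Q(1)+KS$ would have an exponential moment.

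Put $t=(1-\epsilon)\gamma x$ and suppose that $\gamma b>(1+\epsilon/2)h(t)$. Choose $s\in[1,t]$ with $\gamma bQ(s)>(1+\epsilon/2)s$ and $s/Q(s)\le2h(t)$. The second condition forces $s\to\infty$ as $x\to\infty$. Also $\gamma x\ge(1+\epsilon/2)s$. Therefore, uniformly in such $b$,
$$Ee_\gamma(bY\wedge x)\ge\gamma^{-1}e^{-s}\big(e^{(1+\epsilon/2)s}-1\big)\to\infty,$$
and these $b$ give negative values in (2.3). Any other $b$ gives at most $b(\theta\mu+E(Y-x)^+)$. This proves the upper bound.

For the lower bound take $0<\vartheta<1-1/m$, $t=(1+\epsilon)\gamma x$ and $b=\vartheta h(t)/\gamma$. Then $\gamma bY\le\vartheta S$ when $1\le S\le t$. Moreover $bY>1$ means $S>H(1/b)$. So for large $x$,
$$Ee_\gamma(bY\wedge x)\le E[e_\gamma(bY);bY\le1]+\gamma^{-1}E[e^{\vartheta S};S>H(1/b)]+\gamma^{-1}e^{\gamma x-t}.$$
The first term is $b\mu+o(b)$ by dominated convergence. The second is $K\bar F(1/b)^{1-\vartheta}=O(b^{m(1-\vartheta)})=o(b)$. Now choose $\vartheta$ close to $1-1/m$. $\square$

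**Corollary 3.1.** *(a) The integral $\int_0^\infty D$ is finite if*
$$\int_1^\infty\Big(\frac{\log\bar F_k(y)}y\Big)^2dy<\infty\quad\text{for every }k\in\mathcal H.\tag{3.8}$$

*(b) Suppose each line in $\mathcal H$ has a finite moment of some order above one. Then $\int_0^\infty D<\infty$ if and only if every $h_k$ is integrable. If, in addition, each $H_k(y)/y$ is eventually nonincreasing, this is equivalent to (3.8).*

*(c) If these lines have all moments finite and $\int_0^\infty D=\infty$, then*
$$\int_0^xD\sim\gamma^{-2}\sum_{k\in\mathcal H}\theta_k\beta_k\mu_k\int_1^{\gamma x}h_k .$$

**Proof.** Integrate the bounds of Proposition 3.1. To pass to (3.8), note that $h(t)\le t/Q(t)$ and that, by Fubini's theorem,
$$\int_1^\infty\frac{t\,dt}{Q(t)}=\frac12\int_0^\infty\frac{(H(y)^2-1)^+}{y^2}\,dy .$$
If $H(y)/y$ is eventually nonincreasing, then $H$ is eventually continuous. Hence $t/Q(t)=H(Q(t))/Q(t)$ eventually decreases to $0$, and equals $h(t)$ for large $t$. $\square$

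The same criterion holds with investment. The case $n=1$ below is the model of Schmidli (2004b) under the expected value principle.

**Proposition 3.2.** *Let all lines belong to $\mathcal H$. Suppose the insurer may also invest any predictable, locally square integrable amount $\pi_t$ in a stock. This adds $\pi_t(\mu_Sdt+\sigma_SdB_t)$ to $dX_t$, where $\mu_S,\sigma_S>0$ and $B$ is an independent Brownian motion. Put*
$$\nu=\mu_S^2/(2\sigma_S^2),\qquad \gamma=\nu/c,\qquad \kappa=c/\gamma,$$
*and define $D$ as in (2.4). Then the minimal ruin probability satisfies (3.6). In particular, $\liminf e^{\gamma x}\psi(x)>0$ if and only if $\int_0^\infty D<\infty$.*

**Proof.** The estimates (3.3) and (3.4), like Proposition 3.1, hold for any $\gamma>0$. For a trial function put $U(x)=1+\int_0^xu$, with $U=0$ on $(-\infty,0)$. The generator applied to $U$ at $x>0$ equals
$$u(x)\big[\mu_S\pi-\tfrac12\sigma_S^2\pi^2\lambda(x)+p_R\big]-A_R[1,u](x).$$
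Its maximum is $u(x)[\nu/\lambda(x)+J(x)]$, so $\nu/\lambda$ takes the place of $G(\lambda)$.

By (3.4), there is $Z>0$ with two properties. For the rate $\lambda_1$, the generator is nonpositive on $[Z,\infty)$ under all controls. For the rate $\lambda_2$, it is nonnegative there when $\pi=\mu_S/(\sigma_S^2\lambda_2(x))$ and $ab_k$ is the largest maximizer in $G_k(\gamma,ax)$.

Put $V(y)=U(\infty)-U(y+Z)$. At ruin, $V(0)\le V(X_T)\le U(\infty)$.

For $\lambda_2$, apply the controls just described at $x=X_{t-}+Z$. Between claims the drift is bounded and Borel. The diffusion coefficient is locally Lipschitz, and bounded away from $0$ and $\infty$. Such an equation has a unique strong solution (Zvonkin 1974). Now $V(X_{t\wedge T})$ is a bounded supermartingale, so $\psi(x)\le V(x)/V(0)$.

For $\lambda_1$, the process $V(X_{t\wedge T})$ is a bounded submartingale under every strategy. The surplus leaves each interval $[0,y]$ in finite time, by (A.1) in the Appendix. So $V(x)\le U(\infty)\psi(x)+V(y)$ for $y>x$, and we let $y\to\infty$.

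For either rate, $V(x)/u(x)$ has a finite positive limit. This gives (3.6). $\square$

### 3.3 Weibull claims

Let $d>0$, $\mathcal H=\{1\}$ and $\bar F_1(y)=e^{-y^\tau}$. For $\tau<1/2$, condition (3.8) holds and Theorem 3.1(i) applies. From now on let $1/2\le\tau<1$, and put
$$j_0=\Big\lfloor\frac\tau{1-\tau}\Big\rfloor,\qquad\Pi(\lambda,b)=\theta_1\mu_1b-\sum_{j=2}^{j_0}\frac{\lambda^{j-1}b^jEY_1^j}{j!}.$$
By the implicit function theorem, the equation $G(\Lambda)+\beta_1\Pi(\Lambda,b)=c$ has a $C^1$ solution near $b=0$, with
$$\Lambda(b)=\gamma+\theta_1\beta_1\mu_1b/\kappa+O(b^2).\tag{3.9}$$
Fix $b_0>0$ so small that $\Lambda'>0$ on $[0,b_0]$ and $\tau\Lambda(b_0)<\gamma$. Let $\varphi$ solve
$$\varphi'(x)=\Lambda\big(b_0\wedge x\varphi(x)^{-1/\tau}\big),\qquad\varphi(0)=0.$$
The solution is linear near $0$.

**Theorem 3.2.** *There is $C>0$ with $\psi(x)\sim Ce^{-\varphi(x)}$. The optimal share satisfies $b_1(x)\sim\gamma^{-1/\tau}x^{1-1/\tau}$, and the other contracts converge as in Theorem 3.1(i). In particular, with $c_\tau=\theta_1\beta_1\mu_1/(\kappa\gamma^{1/\tau})$ and some $C'>0$,*
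$$\psi(x)\sim\begin{cases}C'x^{-c_\tau}e^{-\gamma x},&\tau=\frac12,\\[4pt] C'\exp\Big(-\gamma x-\dfrac{c_\tau}{2-1/\tau}\,x^{2-1/\tau}\Big),&\frac12<\tau<\frac23.\end{cases}$$

**Proof.** Write $Y=Y_1$, $\lambda=\varphi'$ and $\hat b(x)=x\varphi(x)^{-1/\tau}$. Since $\gamma\le\lambda\le\Lambda(b_0)$, we have $x\hat b'/\hat b=1-x\lambda/(\tau\varphi)<0$. Hence $e^{-\varphi}$ is a trial function. Moreover $\hat b(x)\asymp x^{1-1/\tau}$ and $\lambda(x-\ell)-\lambda(x)=O(\ell x^{-1/\tau})$.

Put $\omega=\ell/x$ and $b_\pm=(1\pm\omega)\hat b(x)$. Because $(j_0+1)(1/\tau-1)>1$, there is $\epsilon>0$ such that
$$x^{-2}+\omega\hat b+\hat b^{\,j_0+1}+\lambda(x-\ell)-\lambda(x)=O(x^{-1-\epsilon}).$$

*Upper bound for $J$.* If $b\ge b_+$, then
$$EW_x(bY)\ge e^{\varphi(x)}\bar F_1(x/b)\ge\exp\big(\varphi(x)(1-(1+\omega)^{-\tau})\big)\to\infty.\tag{3.10}$$
If $b\le b_+$, then $EW_x(bY)\ge E[e_{\lambda(x)}(bY);Y\le x]$. Keeping $j_0$ terms of the exponential series shows that such $b$ gives at most $\Pi(\lambda(x),b)+O(x^{-2})$ in $J_1$.

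For small $b$, the function $\Pi$ is increasing in $b$ with bounded derivative. So $J_1(x)\le\Pi(\lambda(x),\hat b(x))+O(x^{-1-\epsilon})$. Lemma 3.2(i) and the equation for $\Lambda$ now give $J\le Kx^{-1-\epsilon}$.

*A nearly optimal vector.* For $z=vx$ with $1/x\le v\le1$,
$$P(b_-Y>z)\,e^{\varphi(x)-\varphi(x-z)}\le\exp\big(-\varphi(x)[(1+\tau\omega)v^\tau-v]\big).$$
The bracket is concave in $v$. For large $x$ it is at least $\tau\omega$ at both endpoints. So the right side is at most $e^{-\tau\gamma\ell}$, and
$$E[W_x(b_-Y);b_-Y>1]=O(x^{-2}).\tag{3.11}$$
For $r\le1$ we have $W_x(r)\le e_{\lambda(x-\ell)}(r)$. Taylor's formula then gives
$$(1+\theta_1)\mu_1b_--EW_x(b_-Y)\ge\Pi(\lambda(x-\ell),b_-)-O(\hat b^{\,j_0+1}+x^{-2}).$$
Combine $b_-$ with the contracts of Lemma 3.2(ii). The resulting vector satisfies (3.5) with $\chi=Kx^{-1-\epsilon}$. Lemma 3.4 gives the asymptotics of $g$ and $\psi$, and the convergence of the other contracts.

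*The optimal share.* The share $b_1(x)$ maximizes $(1+\theta_1)\mu_1b-E\widetilde W_x(bY)$, where $\widetilde W_x(r)=(\delta(x)-\delta(x-r))/g(x)$. The ratio $\widetilde W_x/W_x$ is bounded above and below, and tends to $1$ uniformly for $0<r\le1$.

Thus (3.10) excludes $b\ge b_+$. For $b\le b_+$ the objective is at most $(\theta_1\mu_1+o(1))b$. At $b_-$ it is at least $(\theta_1\mu_1-o(1))b_-$, by (3.11). Hence $b_1(x)\sim\hat b(x)$.

Finally, (3.9) gives $\varphi(x)=\gamma x+O(x^{2-1/\tau}\log x)$. Substituting this back, we get
$$\varphi'(x)=\gamma+c_\tau x^{1-1/\tau}+O(x^{2-2/\tau}\log x).\tag{3.12}$$
The error is integrable when $\tau<2/3$. $\square$

The advantage of dynamic control persists even if the constant contracts are tailored to the initial capital.

**Proposition 3.3.** *For $1/2\le\tau<1$, we have $\inf_R\psi_R(x)/\psi(x)\to\infty$.*

**Proof.** Fix $a>1$ and put $\bar b=a\gamma^{-1/\tau}x^{1-1/\tau}$. If $b_1\ge\bar b$, then (3.7) gives $\psi_R(x)\ge\exp(-(a^{-\tau}+o(1))\gamma x)$.

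Now let $b_1\le\bar b$. We may assume positive mean drift, since otherwise ruin is certain. For a large constant $Z$ put
$$\tilde\lambda(y)=\gamma+\frac a\kappa\Big(a\theta_1\beta_1\mu_1\bar b+\frac\beta{(y\vee Z)^2}\Big),\qquad V(y)=\exp\Big(-\int_0^{(y+Z)^+}\tilde\lambda\Big).$$
For $y\ge Z$ and large $x$, Lemma 3.2(i) gives
$$p_R-\sum_k\beta_kEe_{\tilde\lambda(y)}(R_k\wedge y)\le G(\tilde\lambda(y))-c+\beta y^{-2}+\beta_1\bar b\,(\theta_1\mu_1+E(Y_1-Z)^+)\le0 .$$
Since $\tilde\lambda$ is nonincreasing, this makes $V(X_{t\wedge T})$ a submartingale. It is bounded by $1$ and tends to $0$ on survival. Therefore
$$\psi_R(x)\ge V(x)\ge K^{-1}\exp(-\gamma x-a^3c_\tau x^{2-1/\tau}),$$
uniformly in these $R$. Compare this with Theorem 3.2 and (3.12). When $\tau>1/2$, choose $a^3<1/(2-1/\tau)$. $\square$

### 3.4 The critical portfolio

**Theorem 3.3.** *Let $d=0$ and $\mathcal H=\{1\}$. Suppose that $\bar F_1$ is regularly varying with index $-\alpha<-1$, and that $\sigma^2=\sum_{k\ge2}\beta_kEY_k^2<\infty$. Put*
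$$s_*=\frac{\alpha(2\alpha-1)\sigma^2}{2(\alpha-1)\theta_1\beta_1\mu_1}.$$
*Then*
$$\psi(x)\sim\frac{\alpha s_*^{\alpha-1}}{2(\alpha-1)\theta_1\mu_1}\,x^2\bar F_1(x^2),\qquad b_1(x)\sim\frac{s_*}x .$$
*Every constant strategy satisfies $\liminf\psi_R(x)/(x\bar F_1(x))>0$.*

**Proof.** Write $\theta,\mu,Y,\bar F$ for the data of line 1. We use the standard theorems on regular variation (Bingham, Goldie and Teugels 1987, Sections 1.5 and 1.8). Put
$$\rho=2\alpha-1,\qquad \xi_*=\frac{\alpha s_*^{\alpha-1}}{\theta\mu},\qquad \Phi(\xi)=\beta_1\max_{s\ge0}(\theta\mu s-s^\alpha/\xi).$$
The function $\Phi$ is continuous and strictly increasing. At $\xi_*$ the only maximizer is $s_*$, and $\Phi(\xi_*)=\rho\sigma^2/2$.

Choose a $C^1$ function $v>0$ with $v(x)\sim x\bar F(x^2)$ and $xv'(x)/v(x)\to-\rho$. By Karamata's theorem, the formula for $\psi$ will follow from $g\sim\xi_*v$.

For $\epsilon\in(0,1/4)$ let $A^\epsilon_R[u](x)=\int_0^{(1-\epsilon)x}N_R(z)u(x-z)\,dz$. Since $N_R$ is nonincreasing,
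$$\delta(\epsilon x)N_R(x)\le A_R[\delta(0),g](x)-A_R^\epsilon[g](x)\le N_R((1-\epsilon)x).\tag{3.13}$$
We compare $g$ with the functions
$$u_+(x)=v(x)(\xi+\Theta x^{-\epsilon}),\qquad u_-(x)=\frac{v(x)}{\xi^{-1}+\Theta x^{-\epsilon}},\qquad\Theta\ge0 .$$
All thresholds and error terms below are uniform in $\Theta$. Put $\rho_\pm=\rho\pm2\epsilon$. For either function $u$, we have $\rho_-\le-xu'/u\le\rho_+$ for large $x$. Hence, for large $x$,
$$\sum_k\beta_kEV_x^-(R_k)\le\frac{A_R^\epsilon[u](x)}{u(x)}\le\sum_k\beta_kEV_x^+(R_k),\qquad V_x^\pm(r)=\int_0^{r\wedge(1-\epsilon)x}\Big(1-\frac zx\Big)^{-\rho_\pm}dz .$$

*Upper bound.* Let $\xi>\xi_*$. Take $b_1=s_*/x$, take $M_k=x/2$ in the XL lines, and take $b_k=1$ in the remaining lines. We have $V_x^+(r)\le r+K(r\wedge x)^2/x$ and $x(V_x^+(r)-r)\to\rho_+r^2/2$. Dominated convergence gives
$$E[(1+\theta_k)R_k-V_x^+(R_k)]\ge\theta_k\mu_k-\frac{\rho_+EY_k^2+o(1)}{2x}\quad(k\ge2),$$
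$$E[(1+\theta)R_1-V_x^+(R_1)]\ge\frac{\theta\mu s_*-o(1)}x .$$
Also $N_R((1-\epsilon)x)\sim\beta_1(s_*/(1-\epsilon))^\alpha v(x)/x$. Since $\sum_{k\ge2}\theta_k\beta_k\mu_k=c$ and $u_+\ge\xi v$,
$$x\Big(p_R-\frac{A_R^\epsilon[u_+](x)+N_R((1-\epsilon)x)}{u_+(x)}\Big)\ge\beta_1\Big(\theta\mu s_*-\frac{s_*^\alpha}{(1-\epsilon)^\alpha\xi}\Big)-\frac{\rho_+\sigma^2}2-o(1).$$
For small $\epsilon$, the right side is positive beyond some $x_0$. We may also assume that $p_R$ is bounded away from zero there.

Choose $\Theta$ so that $u_+\ge g$ on $[\epsilon x_0,x_0]$. By (3.2) and (3.13), for $x\ge x_0$,
$$p_R(g-u_+)(x)\le A_R^\epsilon[g-u_+](x)\le\beta\int_{x_0}^x(g-u_+)^+ .$$
Gronwall's inequality gives $g\le u_+$ on $[x_0,\infty)$. Hence $\limsup g/v\le\xi_*$.

*Lower bound.* Let $\xi<\xi_*$ and let $R$ be arbitrary. For $k\ge2$ put $Z=x\min(\theta_k/\rho_-,1/2)$. Then
$$(1+\theta_k)r-V_x^-(r)\le(1+\theta_k)r-r\wedge Z-\frac{\rho_-(r\wedge Z)^2}{2x}.$$
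The right side is nondecreasing in $r$, and $R_k\le Y_k$. So
$$E[(1+\theta_k)R_k-V_x^-(R_k)]\le\theta_k\mu_k-\frac{\rho_-EY_k^2-o(1)}{2x}.$$

For line 1 write $b_1=s/x$ with $0\le s\le x$. Using $u_-\le\xi v$, we get
$$x\Big(E[(1+\theta)R_1-V_x^-(R_1)]-\frac{(1-\epsilon)P(R_1>x)}{u_-(x)}\Big)\le(\theta\mu+o(1))s-\frac{1-\epsilon-o(1)}\xi\,\frac{\bar F(x^2/s)}{\bar F(x^2)}.\tag{3.14}$$
The last ratio tends to $s^\alpha$ uniformly for bounded $s$. By Potter's bound, it is at least $s^{(1+\alpha)/2}/2$ for $1\le s\le x$ and large $x$. Consequently,
$$\limsup_{x\to\infty}\;x\sup_R\Big(p_R-\frac{A_R^\epsilon[u_-](x)+(1-\epsilon)N_R(x)}{u_-(x)}\Big)\le\Phi\Big(\frac\xi{1-\epsilon}\Big)-\frac{\rho_-\sigma^2}2 .$$
This is negative for small $\epsilon$. Take $x_0$ beyond which the supremum is negative and $\delta(\epsilon x)\ge1-\epsilon$. Choose $\Theta$ so that $u_-\le g$ on $[\epsilon x_0,x_0]$.

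For a vector optimal at $x\ge x_0$, (3.13) gives $p_R(u_--g)(x)\le A_R^\epsilon[u_--g](x)$. By Lemma 3.1, these $p_R$ are locally bounded away from zero. Gronwall's inequality gives $u_-\le g$ on $[x_0,\infty)$. Hence $g\sim\xi_*v$.

*The optimal share.* The number $xb_1(x)$ maximizes
$$f_x(s)=(1+\theta)\mu s-\frac{x\,E[\delta(x)-\delta(x-sY/x)]}{g(x)},\qquad 0\le s\le x.$$
Insert $g\sim\xi_*v$ into the two estimates for line 1, and let $\epsilon\to0$. The first gives $\liminf f_x(s_*)\ge\Phi(\xi_*)/\beta_1$. The second, (3.14), shows that the maximizers are bounded and that each limit point $s$ satisfies $\theta\mu s-s^\alpha/\xi_*\ge\Phi(\xi_*)/\beta_1$. Thus $s=s_*$.

*Constant strategies.* If ruin is not certain, the mean drift is positive, and $d=0$ forces $b_1>0$. The first ladder height then gives $\psi_R(x)\ge p_R^{-1}\int_x^\infty N_R\ge x\bar F(x)/K$ for large $x$. $\square$

## 4 Examples

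**Example 4.1.** Take two proportional lines with $\beta_1=1$, $\beta_2=6$ and $\theta_1=\theta_2=3$. Let $Y_2$ be standard exponential, and let $Y_1$ be heavy-tailed with mean $2$. Then $c=32-p$, $d=p-14$, and $G(\lambda)=6/\lambda$ for $\lambda\ge1/2$. For $p=26$ we get $\gamma=1$ and $\kappa=6$. The three theorems give the following.

| $p$ | $\bar F_1(y)$ | $\psi(x)$ | $b_1(x)$ | Constant contracts |
|---|---|---|---|---|
| 26 | $(1+y/2)^{-2}$ | $\sim Ce^{-x}$ | $\to0$ | optimal up to a bounded factor |
| 26 | $e^{-\sqrt y}$ | $\sim Cx^{-1}e^{-x}$ | $\sim1/x$ | $\psi_R(x)\ge e^{-x}/K$ |
| 14 | $(1+y/2)^{-2}$ | $\sim4x^{-2}$ | $\sim6/x$ | $\psi_R(x)\ge1/(Kx)$ for large $x$ |

**Example 4.2.** The second example of Masoumifard and Zokaei (2020) has an exponential line, a Pareto line of index $3$, and a mixture of the two. The means are $2$, $1.5$ and $1.85$. The insurer's loading is $\eta$, and we take the common reinsurance loading $\eta_1>\eta$.

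Condition (3.8) holds for each of the eight assignments of contracts. So whenever $d>0$, constant contracts are optimal up to a bounded factor, and all XL retentions tend to the same limit $\gamma^{-1}\log(1+\eta_1)$. This explains the flattening seen in their figures. The limit is positive, so the zero retention they report for line 1 cannot be optimal at large surplus in these cases.

If only one XL contract is available, it need not be best placed on the line with the largest tail. Take $(\beta_1,\beta_2,\beta_3)=(1,13,30)$, $\eta=2$ and $\eta_1=3.5$. Placing it on line 3 gives $d=154-68.25>0$, and $\psi$ decays exponentially. Placing it on line 2 gives $d=154-194.25<0$. Since $\psi$ is nonincreasing in $p$, Theorem 3.3 at the larger premium $p-d$ then gives $\liminf x^4\psi(x)>0$.

## 5 Discussion

When the heavy-tailed proportional lines can be ceded at a profit, they affect the exponent $\gamma$ only through the price of ceding them. Their tails decide whether it is worth revising the contracts. For Pareto and lognormal claims, revision gains a bounded factor. For Weibull claims of shape at least $1/2$, the retained share falls slowly enough for the gain to be unbounded. At $d=0$, with regularly varying claims, a share of order $1/x$ doubles the exponent from $\alpha-1$ to $2(\alpha-1)$.

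Several features have analogues without control. The tail $e^{-\sqrt y}$ is a threshold in Nagaev (1969) and in Asmussen, Klüppelberg and Sigman (1999), and the polynomial $\Pi$ resembles a truncated Cramér series. The optimal surplus at $d=0$ has a drift of order $1/x$, as in Lamperti's problem (Denisov, Korshunov and Wachtel 2025).

We have not determined the asymptotics for $d<0$ or for limited XL contracts. The constants $C$ in Theorems 3.1 and 3.2 are not explicit.

## Appendix

**Proof of Lemma 3.1.** We use monotone iteration and verification, following Schmidli (2001) and Hipp and Vogt (2003). Define
$$\mathcal Tu(x)=\inf_{R:\,p_R>0}\frac{A_R[1,u](x)}{p_R}.$$
Both $p_R$ and $N_R(z)$ are continuous along increasing sequences of parameters. So rational parameters suffice, and $\mathcal T$ preserves Borel measurability. It is also monotone.

Choose $L>0$ with $q(e^{Lz_0}-1)\ge2Lp$. Put $\underline u(x)=(q/p)e^{-Lx}$ and $\bar u(x)=(\beta/p)e^{\beta x/p}$, so that $\underline u\le\bar u$. Taking no reinsurance shows that $\mathcal T\bar u\le\bar u$. By (3.1), $A_R[1,\underline u]\ge p\underline u$ whenever $p_R\ge0$: use the term $N_R(x)$ for $x\le z_0$, and the integral for $x>z_0$. Thus $\mathcal T\underline u\ge\underline u$.

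Hence $\mathcal T^j\bar u$ decreases to some $g_0\ge\underline u$. Interchanging infima gives $\mathcal Tg_0=g_0$, so
$$\sup_R\{p_Rg_0(x)-A_R[1,g_0](x)\}=0.$$
The supremum is attained, because $A_R$ is lower semicontinuous in $R$ by Fatou's lemma. A maximizer has $p_R\ge0$, and therefore $p_R\ge p\underline u/g_0$.

Let $f(x)=1+\int_0^xg_0$, with $f=0$ on $(-\infty,0)$. Under any strategy,
$$f(X_{t\wedge T})-\int_0^{t\wedge T}\big(p_{R_s}g_0-A_{R_s}[1,g_0]\big)(X_s)\,ds$$
is a martingale. So $f(X_{t\wedge T})$ is a supermartingale. Without reinsurance, the surplus survives and tends to infinity with positive probability. Hence $f(\infty)<\infty$.

Next let $V(y)=e^{-L\max(y,-z_0)}$. By (3.1), under any control the generator applied to $V$ at $y\ge0$ is at least
$$\big(L\min(c/2,p)-\nu\big)V(y).\tag{A.1}$$
Here $\nu=0$. With the investment of Proposition 3.2, the same bound holds with the $\nu$ defined there. For large $L$ it is positive, and Dynkin's formula shows that $X$ leaves each interval $[0,y]$ in finite time. It follows that $\delta(x)\le f(x)/f(y)$ for all $y>x$.

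Conversely, during the time interval $[j,j+1)$ use the first rational vector, in a fixed enumeration, that satisfies $p_R>0$ and $A_R[1,g_0]/p_R\le g_0+\epsilon2^{-j}$ at the state $X_{t-}$. Its premium rate is locally bounded away from zero. So the flow between claims is defined by inverting $\int dy/p_R$, and ruin occurs only by a jump. The martingale above gives $f(\infty)P(T=\infty)\ge f(x)-2p\epsilon$.

Thus $\delta=f/f(\infty)$, and we take $g=g_0/f(\infty)$. $\square$

**Proof of Lemma 3.2.** Drop the index $k$ from $\theta$, $\mu$, $Y$ and $\bar F$.

(i) In an XL line, a retention $M\le t$ gives at most $G_k(\lambda)$. A retention $M>t$ gives at most
$$G_k(\lambda)-\int_0^t(e^{\gamma z}-1-\theta)^+\bar F(z)\,dz+(1+\theta)\int_t^\infty\bar F(z)\,dz .$$
If $Y$ is bounded, the last term vanishes for large $t$. Otherwise it tends to zero while the middle integral stays bounded away from zero. In both cases the total is at most $G_k(\lambda)$ for large $t$.

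In a proportional line, fix $s'>s_k$ with $Ee^{s'Y}<\infty$. If $\lambda b\le s'$, truncation at $t$ changes the objective by at most $\gamma^{-1}E[e^{s'Y};Y>t]$, which is exponentially small. The remaining pairs lie in the compact set $\{(\lambda,b)\in[\gamma,\gamma+1]\times[0,1]:\lambda b\ge s'\}$. There the continuous functions
$$(1+\theta)\mu b-Ee_\lambda(bY\wedge t)-G_k(\lambda)$$
decrease, as $t\to\infty$, to a limit that is negative at every point. By compactness they are negative on the whole set for large $t$. The bound on $J_k$ follows from (3.3).

(ii) In an XL line, $R_k^x$ is uniformly bounded. In a proportional line, $a\gamma R_k^x\le s'Y$ for $a$ close to $1$. In both cases (3.3) gives the first estimate. The second follows from the first with $z=\ell$, since $W_x(r)\le e_{\lambda(x-\ell)}(r)$ for $r\le\ell$. $\square$

**Proof of Lemma 3.3.** Let $w=g/u$ and $m_0=qz_0$. Take $x$ large and $y\in[x,x+z_0]$.

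The quantity $A_R[\delta(0),g](y)/u(y)$ is an integral of $w$ over $[0,y]$ against a positive measure of mass $A_R[1,u](y)/u(y)$. At the atom of this measure, $w$ is read as $\delta(0)$. If $p_R\ge-c/2$, the values $z\in[z_0,2z_0]$ place mass at least $m_0$ in $[0,x]$.

Suppose $J\ge-\chi$, and let $R$ attain $J(y)$. The total mass is at most $p_R+\chi(x)$, so $p_R\ge-c/2$. Put $S(x)=\max(\delta(0),\sup_{[0,x]}w)$ and $S'=S(x+z_0)$. By (3.2),
$$p_Rw(y)\le(p_R+\chi(x))S'-m_0(S'-S(x)).$$
Hence $m_0(S'-S(x))\le\chi(x)S'+p(S'-w(y))$. If $S'>S(x)$, we may let $w(y)\to S'$. In all cases, therefore, $S'\le S(x)/(1-\chi(x)/m_0)$. Since $\sum_j\chi(x+jz_0)<\infty$, the function $S$ is bounded.

Suppose $J\le\chi$, and let $R$ be optimal at $y$. Put $I(x)=\min(\delta(0),\inf_{[0,x]}w)>0$ and $I'=I(x+z_0)$. Now
$$p_Rw(y)\ge(p_R-\chi(x))I'+m_0(I(x)-I').$$
In the same way $I'\ge I(x)/(1+\chi(x)/m_0)$, so $I$ is bounded away from zero. $\square$

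**Proof of Lemma 3.4.** By Lemma 3.3, $w=g/u$ is bounded above and below on $[0,\infty)$. Put $L=\limsup w$, and extend $w$ by zero to the negative axis.

Note that $p_{R^x}\to p_{R^*}>0$. Using $R^x$ in (3.2) and dividing by $p_{R^x}u(x)$ gives
$$w(x)\le\int w(x-z)P_x(dz),\tag{A.2}$$
with the same convention at the atom $z=x$. By (3.5), $P_x$ has mass at most $1+K\chi(x)$, and $P_x([z,x])\le Kz^{-2}$ for $1\le z\le x$. Since $u(x-z)/u(x)\to e^{\gamma z}$, the measures $P_x$ converge in total variation to
$$P(dz)=N_{R^*}(z)e^{\gamma z}\,dz/p_{R^*}.$$
This is a probability measure with finite mean. Its density is bounded below on $[0,2z_0]$.

Let $x_j\to\infty$ be such that $w(x_j+\cdot)$ converges weak-$*$ in $L^\infty(\mathbb R)$ to some $\bar w\le L$. The functions $(P*w)(x_j+\cdot)$ are equicontinuous, so they converge locally uniformly to $P*\bar w$. Put $\Delta=L-P*\bar w$, which is continuous and nonnegative. By (A.2),
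$$w(x_j+y)\le L-\Delta(y)+o(1)\quad\text{locally uniformly in }y.\tag{A.3}$$
Hence $L-\bar w\ge\Delta$ almost everywhere, and so $\Delta\ge P*\Delta$.

We claim that $\Delta\equiv0$. Suppose $\Delta(s)>0$. For $t\ge0$,
$$\Delta(s+t)\ge\zeta(t)+\int_0^t\Delta(s+t-z)P(dz),\qquad\zeta(t)=\int_t^\infty\Delta(s+t-z)P(dz).$$
The function $\zeta$ is bounded below by a positive constant on some interval $[0,t_0]$. Iterating and applying Blackwell's renewal theorem, we obtain $\epsilon>0$ and $y_0$ with $\Delta\ge2\epsilon$ on $[y_0,\infty)$.

Fix a large $Z$ and put $y_j=x_j+y_0$. By (A.3), $w\le L-\epsilon$ on $[y_j,y_j+Z]$ for large $j$. Repeat the first argument of Lemma 3.3, starting from (A.2), with $S(x)=\sup_{[y_j,x]}w$. The mass falling below $y_j$ is at most $K(x-y_j)^{-2}$, and $w$ is bounded. Therefore
$$S(x+z_0)-S(x)\le K\big(\chi(x)+(x-y_j)^{-2}\big),\qquad x\ge y_j+Z,$$
with $K$ independent of $j$ and $Z$. Summation gives
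$$L\le L-\epsilon+K\int_{y_j}^\infty\chi+K/Z.$$
This is false for large $Z$ and $j$, which proves the claim.

Every weak-$*$ limit $\bar w$ therefore equals $L$. Since $\limsup w=L$, it follows that $w(x+\cdot)\to L$ in $L^1_{\rm loc}$.

Finally, take $x_j\to\infty$ and vectors $R^j$ optimal at $x_j$, such that $w(x_j)\to L_0$ and $R^j\to R$. For each fixed $Z$ and large $j$, (3.2) gives
$$p_{R^j}w(x_j)\ge\int_0^ZN_{R^j}(z)e^{\gamma z}w(x_j-z)\,dz .$$
Let $j\to\infty$ and then $Z\to\infty$. With (2.5) we obtain
$$p_RL_0\ge L\sum_k\beta_kEe_\gamma(R_k)\ge Lp_R .$$
We have $p_R\ge0$, so the middle term is positive by (3.1), and hence $p_R>0$. As $L_0\le L$, it follows that $L_0=L$ and that equality holds in (2.5). $\square$
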